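# Med-DC Sign Recovery from a Single Vote: A Short Proof via Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The median divide-and-conquer (Med-DC) method estimates the signs of a sparse parameter by a coordinate-wise median of local sign vectors. We give a short proof of its sign consistency and high-probability privacy. For regression, a wrong local Lasso sign forces a one-sided error of ordinary least squares, which is an exact weighted sum of the noise given the design. No error bound for the Lasso and no control that is uniform over machines are needed. The argument covers any number of machines and, for centered noise, removes a logarithmic factor from the signal condition. The same voting lemma gives the theorem for sparse means. That theorem needs two qualifications absent from its original statement, as we show by counterexamples.

## 1 Introduction

When sensitive data are spread over many machines, one would like each machine to disclose little and to have little influence on the answer. The paper *Median DC for Sign Recovery* (Anonymous), cited below as [MDC], lets each of $m$ machines report a sign vector computed from its $n$ observations. Its Theorem 1 (means) and Theorem 2 (regression) assert that the median of these reports is the true sign vector with high probability. Its privacy results assert that changing a few observations is unlikely to alter the output.

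Most of the work in [MDC] goes into Theorem 2. The proof bounds the scores and sample covariances of all machines simultaneously and derives an $\ell_\infty$ rate for every local Lasso. It inserts that rate into a linear expansion, and then applies a median-of-means lemma obtained by inverting the normal distribution function. The argument is repeated for privacy.

We instead bound the probability that *one* machine errs in *one* direction. This has the following advantages.

- **No expansion.** Comparison with least squares is exact. The sample covariance only has to lie in a fixed neighborhood of its mean.
- **No maximum over machines.** A bad design is counted as one more wrong vote. Some machines may have singular designs, and $m$ may be arbitrarily large.
- **One argument.** A single binomial estimate gives consistency, privacy and group privacy in both models.
- **Weaker signals.** With the usual centered noise, the term $\log n/n$ in Theorem 2 of [MDC] improves to $1/n$.

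The ingredients have clear precedents. Combining the Berry–Esseen theorem with a binomial tail is the method of Minsker (2019), also used in [MDC]. For means we only shorten it and extend it to small $m$. The exact relation between the Lasso and least squares is well known and is studied by Ewald & Schneider (2020). Meinshausen et al. (2007) use diagonal dominance of the inverse Gram matrix, and conditioning on the design is standard for least squares. Deriving stability from a voting margin follows Thakurta & Smith (2013). Our contribution is to combine these ideas so that the Lasso asymptotics become unnecessary.

Related voting procedures are analyzed by Wang et al. (2014), by Liu et al. (2024), who obtain strict differential privacy and allow machine-specific penalties, and by Chang et al. (2026), who use Bahadur representations of debiased estimators. We use no result from these papers or from [MDC]. Our only external inputs are the textbook inequalities stated in Lemma 1.

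**Notations.** There are $N=mn$ i.i.d. observations, forming the dataset $\mathbb X$. We write $\Phi$ for the standard normal distribution function and $S$ for the support of the true parameter. For a matrix, $\|A\|_\infty$ is the largest absolute entry and $\|A\|_{L_\infty}$ is the largest absolute row sum. Constants, including the threshold implicit in "large $n$", do not depend on $m$ or $n$.

## 2 Sign Recovery of Mean Vector

### 2.1 Median of Local Votes

Machine $j$ computes its sample mean $\bar X_j$ and sends the vote $Q_j$ with entries
$$Q_{j,l}=\operatorname{sgn}(\bar X_{j,l})\,\mathbb I(|\bar X_{j,l}|>\lambda).$$
The output $\hat Q(\mathbb X)$ is the coordinate-wise median, set to $0$ where the median is not unique.

Let $s$ be the true sign vector. For a fixed integer $k\ge0$, define
$$\mathcal R_k=\{\hat Q(\mathbb X')=s\text{ for every }\mathbb X'\text{ differing from }\mathbb X\text{ on at most }k\text{ machines}\}.$$
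Thus $\mathcal R_0$ is the event of exact sign recovery.

### 2.2 Intuition Behind the Proof

A vote can make $2p$ kinds of *error*: an upward error $Q_{j,l}>s_l$ or a downward error $Q_{j,l}<s_l$, for $1\le l\le p$. If fewer than half the votes lie above $s_l$ and fewer than half lie below it, the median is uniquely $s_l$. Hence
$$\mathcal R_k\text{ holds if each kind of error occurs on fewer than }m/2-k\text{ machines}.\tag{1}$$
Each error therefore only needs to have probability slightly below $1/2$. Lemma 2 shows that it suffices to bound this probability $q$ by
$$q\le\Phi(-a\sqrt n\,\lambda)+b/\sqrt n\tag{2}$$
for some constants $a,b>0$.

### 2.3 Theory for the Mean Vector

As in [MDC], assume $\mathbb EX=\mu^*$ and $\rho_l:=\mathbb E|X_l-\mu_l^*|^3\le C$ for all $l$. Put $\sigma_l^2=\operatorname{Var}X_l$.

**Theorem 1.** *(Sign consistency of Med-DC) Fix $\gamma>0$ and $k\ge0$, and let $p=O(n^{\gamma_0})$. There are constants $C_1,m_0$ such that $\mathbb P(\mathcal R_k)\ge1-n^{-\gamma}$ for large $n$ and all $m\ge m_0$, provided that $\min_{l\in S}|\mu_l^*|\ge2\lambda$ and one of the following holds:*

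*(i) $\lambda\ge C_1(\sqrt{\log n/N}+1/n)$, and $\rho_l\le B\sigma_l^3$ for all $l$, where $B$ is a given constant;*

*(ii) $\lambda\ge C_1(\sqrt{\log n/N}+n^{-2/3})$.*

Case (i) with $k=0$ is Theorem 1 of [MDC], with two conditions made explicit. The proof there takes $m$ sufficiently large and uses one Berry–Esseen constant for all coordinates. Section 4 shows that the statement is false if either condition is simply omitted. Case (ii) shows that the original threshold works without $B$ whenever $m_0\le m\le n^{1/3}\log n$.

## 3 Sign Recovery of Linear Regression

### 3.1 Median of Local Lasso Signs

Let $Y=X^{\mathrm T}\theta^*+z$, where the noise $z$ is independent of $X$. Both are sub-Gaussian: for some $\eta>0$,
$$\sup_{|v|_2=1}\mathbb Ee^{\eta(v^{\mathrm T}X)^2}<\infty,\qquad \mathbb Ee^{\eta z^2}<\infty.$$
Machine $j$, holding the indices $\mathcal H_j$, sends $Q_j=\operatorname{sgn}(\hat\theta_j)$, where
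$$\hat\theta_j\in\operatorname*{argmin}_\theta\ \frac1{2n}\sum_{i\in\mathcal H_j}(Y_i-X_i^{\mathrm T}\theta)^2+\lambda|\theta|_1.$$
Any fixed measurable rule may choose among minimizers. We define $\hat Q$ and $\mathcal R_k$ as before.

### 3.2 Theory for the Regression Parameter

**Theorem 2.** *(Sign consistency of Med-DC Lasso) Let $p$ be fixed and $\mathbb Ez=0$. Suppose $\Sigma=\mathbb EXX^{\mathrm T}$ is positive definite and $\Sigma^{-1}=(\omega_{lr})$ satisfies, for some $\Delta_0\in(0,1]$,*
$$\sum_{r\ne l}|\omega_{lr}|\le(1-\Delta_0)\,\omega_{ll}\qquad(l\notin S).$$
*For every $\gamma>0$ and $k\ge0$ there are constants $C_3,C_4$ such that, if*
$$\lambda\ge C_3\big(\sqrt{\log n/N}+1/n\big),\qquad\min_{l\in S}|\theta_l^*|\ge C_4\lambda,$$
*then $\mathbb P(\mathcal R_k)\ge1-n^{-\gamma}$ for large $n$ and all $m>2k$.*

The constants may depend on the law of $(X,z)$ and on $\Delta_0,\gamma,k$. Taking $k=0$ and
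$$\lambda=C_3\big(\sqrt{\log n/N}+\log n/n\big)\tag{3}$$
gives Theorem 2 of [MDC] for every $m\ge1$. Centering is left implicit in [MDC]. In case it is read as $\mathbb EX=0$ rather than $\mathbb Ez=0$, Remark 1 proves the same conclusion with the penalty (3).

**Corollary 1.** *(Privacy and group privacy) Under either theorem, with probability at least $1-n^{-\gamma}$, we have $\hat Q(\mathbb X')=\hat Q(\mathbb X)$ for all $\mathbb X'$ differing from $\mathbb X$ in at most $k$ observations.*

Indeed, both outputs equal $s$ on $\mathcal R_k$. This gives Propositions 1 and 2 and Corollary 1 of [MDC]. The condition $m>2k$ is needed because control of half the votes suffices to overturn a nonzero output. As in [MDC], the guarantee is over the random sample and is weaker than differential privacy.

## 4 Counterexamples

### 4.1 Sparse Mean Estimation

In both examples $\mu^*=0$ and $\lambda=C_1(\sqrt{\log n/N}+1/n)$, with $C_1$ arbitrary.

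*A lower bound on $m$ is needed.* Take $p=\lfloor n^{\gamma_0}\rfloor$ independent symmetric coordinates with $\mathbb P(X_l>t)=t^{-4}/2$ for $t\ge1$. A local mean exceeds $1$ if its first summand exceeds $n$ and the others have nonnegative sum. This has probability at least $1/(4n^4)$. For large $n$, each coordinate thus receives unanimous positive votes with probability at least $(4n^4)^{-m}$. If $4m<\gamma_0$, recovery fails with probability tending to one.

*The constant $B$ is needed.* Take $p=n$ and $X_l=l^{1/3}(\beta_l-\frac1{4l})$ with $\beta_l\sim\mathrm{Bernoulli}(\frac1{4l})$, so that $\rho_l\le1/4$. In coordinate $n$, a local mean equals $-n^{-2/3}/4$ with probability at least $3/4$. If $m/(n^{1/3}\log n)\to\infty$, then $\lambda=o(n^{-2/3})$, and this coordinate of the output is $-1$ with probability tending to one.

### 4.2 Sparse Linear Regression

*Some centering is needed.* If $p=1$, $X\equiv z\equiv1$ and $\theta^*=0$, every machine votes $+1$ whenever $\lambda<1$.

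## References

Anonymous. Median DC for sign recovery: Privacy can be achieved by deterministic algorithms. Manuscript under double-blind review.

J. Chang, Y. Jiang, L. Yang, and W.-X. Zhou. Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929, 2026.

K. Ewald and U. Schneider. On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. *Electronic Journal of Statistics*, 14, 2020. arXiv:1708.09608.

W. Liu, J. Tu, X. Mao, and X. Chen. Majority vote for distributed differentially private sign selection. *Annals of Statistics*, 52, 2024. arXiv:2209.04419.

N. Meinshausen, G. Rocha, and B. Yu. Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig. *Annals of Statistics*, 35, 2007.

S. Minsker. Distributed statistical estimation and rates of convergence in normal approximation. *Electronic Journal of Statistics*, 13:5213–5252, 2019. Earlier version with N. Strawn, arXiv:1704.02658.

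I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82:862–864, 2010.

A. Guha Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, PMLR 30:819–850, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Wang, P. Peng, and D. Dunson. Median selection subset aggregation for parallel inference. arXiv:1410.6604, 2014.

## A Technical Lemmas

**Lemma 1.** *(Classical inequalities) Let $U_1,\dots,U_n$ be independent and centered, and let $t\ge0$.*

*(i) (Berry–Esseen; Shevtsova, 2010) If $v^2=\sum_i\mathbb EU_i^2\in(0,\infty)$, then*
$$\mathbb P\Big(\sum_iU_i\ge t\Big)\le\Phi(-t/v)+v^{-3}\sum_i\mathbb E|U_i|^3.$$

*(ii) (Hoeffding; Vershynin, 2018, Theorems 2.2.6 and 2.6.3) We have $\mathbb P\{\mathrm{Bin}(m,q)\ge m(q+t)\}\le e^{-2mt^2}$. If the $U_i$ are i.i.d. and sub-Gaussian, then $\mathbb P(|\sum_iw_iU_i|\ge t)\le2e^{-ct^2/|w|_2^2}$ for every $w\ne0$.*

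*(iii) (Bernstein; Vershynin, 2018, Corollary 2.8.3) If the $U_i$ are i.i.d. and $\mathbb Ee^{\eta|U_1|}<\infty$ for some $\eta>0$, then $\mathbb P(|n^{-1}\sum_iU_i|\ge t)\le2e^{-cnt^2}$ for $t\le1$.*

*Here $c>0$ depends only on the law of $U_1$.*

Part (iii) applies to a centered product of two sub-Gaussian variables, by $2|uv|\le u^2+v^2$ and the Cauchy–Schwarz inequality.

**Lemma 2.** *(One vote suffices) Let the votes be i.i.d.*

*(a) Suppose an error has probability $q\le\Phi(-x)+\delta$, where $\delta\ge0$, $\delta+k/m\le x/20$ and $m\ge4k$. Then it occurs on at least $m/2-k$ machines with probability at most*
$$e^{-mx^2/200}+(32\delta)^{m/4}.\tag{4}$$

*(b) Suppose $p=O(n^{\gamma_0})$ and every error satisfies (2). Put*
$$\Gamma=\gamma+\gamma_0+1,\qquad m_0=\max\{4k,20\Gamma\},\qquad L=20\max\{k,b,\sqrt\Gamma\}/a.$$
*If $m\ge m_0$ and $\lambda\ge L(\sqrt{\log n/N}+1/n)$, then $\mathbb P(\mathcal R_k)\ge1-n^{-\gamma}$ for large $n$.*

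*Proof.* (a) If $x\le4$, convexity and $\Phi(-4)<1/10$ give $\Phi(-x)\le1/2-x/10$. Thus $1/2-k/m\ge q+x/20$, and Hoeffding's inequality gives the first term of (4).

If $x>4$, then $32\Phi(-x)\le16e^{-x^2/2}\le e^{-x^2/4}$. A union bound over sets of $\lceil m/4\rceil$ machines bounds the probability by
$$2^mq^{m/4}\le\big(32\max\{\Phi(-x),\delta\}\big)^{m/4}\le e^{-mx^2/16}+(32\delta)^{m/4}.$$

(b) Take $\delta=b/\sqrt n$ and $x=a\sqrt n\lambda\ge aL(\sqrt{\log n/m}+1/\sqrt n)$. For large $n$ we have $x\ge20(k/m+\delta)$, $mx^2\ge400\Gamma\log n$ and $32\delta\le n^{-1/5}$. Each term of (4) is then at most $n^{-\Gamma}$. By (1), $\mathbb P(\mathcal R_k^c)\le4pn^{-\Gamma}\le n^{-\gamma}$. □

The next lemma is deterministic. It concerns one machine, whose index we omit.

**Lemma 3.** *(Wrong signs force least-squares errors) Suppose $G=n^{-1}\sum_iX_iX_i^{\mathrm T}$ has an inverse $H$ satisfying, for some $\kappa,M>0$,*
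$$\|H\|_{L_\infty}\le M,\qquad\min_lH_{ll}\ge\kappa,\qquad H_{ll}-\sum_{r\ne l}|H_{lr}|\ge\kappa\quad(l\notin S).\tag{5}$$
*Let $\min_{l\in S}|\theta_l^*|\ge(M+\kappa)\lambda$, and let $W=n^{-1}\sum_iHX_iz_i$ be the least-squares error. Then an upward error at $l$ implies $W_l\ge\kappa\lambda$, and a downward error implies $-W_l\ge\kappa\lambda$.*

*Proof.* The Lasso optimality condition is $G(\hat\theta-\theta^*)+\lambda Z=n^{-1}\sum_iX_iz_i$, where $|Z|_\infty\le1$ and $Z_l=\operatorname{sgn}\hat\theta_l$ whenever $\hat\theta_l\ne0$. Multiplying by $H$ gives
$$W=\hat\theta-\theta^*+\lambda HZ.$$
An upward error arises in two ways. If $\theta_l^*=0<\hat\theta_l$, then $Z_l=1$, so $(HZ)_l\ge\kappa$ and $W_l\ge\kappa\lambda$. If $\theta_l^*<0\le\hat\theta_l$, then $W_l\ge|\theta_l^*|-M\lambda\ge\kappa\lambda$. Reversing signs handles downward errors. □

## B Proof of Main Results

*Proof of Theorem 1.* Since nonzero means have magnitude at least $2\lambda$, an error at $l$ implies $\pm(\bar X_{j,l}-\mu_l^*)\ge\lambda$, with the sign given by its direction. This is impossible if $\sigma_l=0$. Otherwise Lemma 1(i) gives
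$$q\le\Phi(-\sqrt n\lambda/\sigma_l)+\rho_l/(\sigma_l^3\sqrt n).\tag{6}$$
As $\sigma_l\le C^{1/3}$, in case (i) this yields (2) with $a=C^{-1/3}$ and $b=B$. Lemma 2(b) completes that case.

In case (ii), put $x=\sqrt n\lambda/\sigma_l\ge C^{-1/3}C_1\sqrt{\log n/m}$ and $u=C/(n^2\lambda^3)$. By (6) and Chebyshev's inequality, $q\le\Phi(-x)+\delta$ with $\delta=\min\{ux^3,x^{-2}\}$. Bounding the minimum by weighted geometric means gives
$$\delta\le u^{3/5}x,\qquad\delta\le u^{2/5}.$$
We always have $u\le CC_1^{-3}$, and $u\le CC_1^{-3}n^{-1/2}$ if $m\le\log n$.

Take $\Gamma,m_0$ from Lemma 2(b). For large $C_1$, Lemma 2(a) applies with $mx^2\ge200\Gamma\log n$ and $32\delta\le e^{-4\Gamma}$, and moreover $32\delta\le n^{-1/5}$ if $m\le\log n$. Both terms of (4) are therefore at most $n^{-\Gamma}$, and (1) finishes the proof. □

*Proof of Theorem 2.* Set $\kappa=\frac12\Delta_0\min_l\omega_{ll}$, $M=2\|\Sigma^{-1}\|_{L_\infty}$ and $C_4=M+\kappa$. The inequalities (5) are strict at $G=\Sigma$. By continuity of inversion, they hold on $E=\{\|G-\Sigma\|_\infty<\varepsilon\}$ for some fixed $\varepsilon\in(0,1]$. Lemma 1(iii) gives $\mathbb P(E^c)\le2p^2e^{-c\varepsilon^2n}$. By Lemma 3, each error at $l$ has probability
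$$q\le\mathbb P(E^c)+\mathbb P(E\cap\{\pm W_l\ge\kappa\lambda\}).\tag{7}$$

Let $\sigma^2=\mathbb Ez^2$. If $\sigma=0$, the last term vanishes and both (2) and (8) below are immediate. Otherwise, condition on a design in $E$. The $z_i$ remain i.i.d. and centered, and $W_l=\sum_iw_iz_i$ with $w_i=(HX_i)_l/n$. These weights satisfy
$$|w|_2^2=\frac{(HGH)_{ll}}n=\frac{H_{ll}}n\in\Big[\frac\kappa n,\frac Mn\Big],\qquad|w_i|\le\frac{M|X_i|_\infty}n.$$
Hence Lemma 1(i) gives, on $E$,
$$\mathbb P(\pm W_l\ge\kappa\lambda\mid X_1,\dots,X_n)\le\Phi\Big(-\frac{\kappa\sqrt n\lambda}{\sigma\sqrt M}\Big)+\frac{M^3\,\mathbb E|z|^3}{\sigma^3(\kappa n)^{3/2}}\sum_{i=1}^n|X_i|_\infty^3.$$
The last term has expectation $O(n^{-1/2})$. Thus (7) gives (2), and Lemma 2(b) proves the theorem for $m\ge m_0$.

If $2k<m<m_0$, then $n\lambda^2\ge C_3^2\log n/m_0$. Applying Lemma 1(ii) to the same weighted sum gives
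$$q\le\mathbb P(E^c)+2e^{-c\kappa^2n\lambda^2/M}\le\frac{n^{-\gamma}}{2pm_0}\tag{8}$$
for large $C_3$ and $n$. With probability at least $1-n^{-\gamma}$ no machine errs at all, and (1) applies. □

**Remark 1.** *(Uncentered noise)* Suppose $\mathbb EX=0$ in place of $\mathbb Ez=0$, and let $\lambda$ be given by (3). For this variant we linearize, as [MDC] does, but only the least-squares error.

The average $\xi=n^{-1}\sum_iX_iz_i$ is centered. Put $t=\sqrt{\kappa\lambda/(2pM^2)}$, which is below $\varepsilon$ for large $n$. Replace $E$ by
$$E'=\{\|G-\Sigma\|_\infty<t,\ |\xi|_\infty<t\}\subseteq E.$$
Since $n\lambda\ge C_3\log n$, Lemma 1(iii) gives $\mathbb P(E'^c)\le n^{-\gamma-1}$ for large $C_3$ and $n$. On $E'$,
$$|W-\Sigma^{-1}\xi|_\infty=|H(\Sigma-G)\Sigma^{-1}\xi|_\infty\le pM^2t^2=\kappa\lambda/2.$$
Lemma 3 therefore gives
$$q\le n^{-\gamma-1}+\mathbb P\{\pm(\Sigma^{-1}\xi)_l\ge\kappa\lambda/2\}.$$
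Here $(\Sigma^{-1}\xi)_l$ is an average of i.i.d. centered products of sub-Gaussian variables. If their variance is zero, the last probability vanishes. Otherwise Lemma 1(i) yields (2), and for $m<m_0$ Lemma 1(iii) yields $q\le n^{-\gamma}/(2pm_0)$. The proof then concludes as above. □
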